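# The Cheeger Constant Under Site Percolation in Finite Weighted Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of the Cheeger constant $h$ of a graph is left after site percolation. Let the graph have $n$ vertices and edge weights in $[0,1]$, and let each vertex survive independently with probability $p$. We show that the surviving graph has Cheeger constant at least $(1-\varepsilon)ph$, except with probability at most $n(1-p)^{c\varepsilon^2h}$, where $c>0$ is absolute. Nothing is assumed about the degrees or the spectrum. In particular, the lower bound $(1-o(1))ph$ holds with high probability once $h\log\frac1{1-p}\gg\log n$. Over the class of all graphs, the factor $p$ and the order of this threshold are optimal, and for $p\le\frac12$ so is the dependence on $\varepsilon$. The main theorem allows unequal survival probabilities and vertex masses. We deduce that the conductance $\Phi$ is preserved within a factor $1\pm o(1)$ when $p\,\Phi\,d_{\min}\gg\log n$.

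## 1 Introduction

Let $G$ be a connected graph on $V=[n]$, $n\ge2$, with symmetric edge weights $w_{ij}\in[0,1]$ and $w_{ii}=0$. Write $w(A,B)=\sum_{i\in A,\,j\in B}w_{ij}$. The *Cheeger constant*, or isoperimetric number, of $G$ is
$$h(G)=\min_{0<|T|\le n/2}\frac{w(T,V\setminus T)}{|T|}.$$
In *site percolation* each vertex is kept independently with probability $p$, and $G_p$ denotes the subgraph induced on the survivors.

Bahmani, Romberg and Tetali [2] bounded the algebraic connectivity $a(G_p)$, the second smallest Laplacian eigenvalue, partly because it controls isoperimetric constants. That control is loose. If $\Delta$ is the maximum degree, Cheeger's inequality [19] gives $h^2/(2\Delta)\le a\le2h$. Even the estimate $a(G_p)\ge p\,a(G)$ would therefore yield only $h(G_p)\ge p\,h(G)^2/(4\Delta)$. We ask whether the Cheeger constant itself survives without this loss.

A fixed cut keeps on average a fraction $p^2$ of its weight, and each side keeps a fraction $p$ of its vertices. This suggests the value $p\,h(G)$. The difficulty is that the worst cut is chosen after the percolation, and cuts are not preserved simultaneously. For example, the cut between the surviving and the deleted vertices loses all of its weight.

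We prove that the suggested value is nevertheless a valid lower bound, up to a small error. With probability at least $1-1/n$,
$$h(G_p)\ge p\,h(G)-C\sqrt{p\,h(G)\log n},$$
where $C$ is absolute. This follows from Corollary 2, the homogeneous case of Theorem 1. Corollary 3 gives a two-sided estimate for the conductance, and Proposition 4 shows in what sense the bounds are optimal.

### 1.1 Related work

For bond percolation, Karger [14] showed that all cuts are preserved within $1\pm\varepsilon$ once $p$ times the minimum cut exceeds $C\varepsilon^{-2}\log n$. This settles the bond version of our question.

For site percolation, Greenhill, Holt and Wormald [12] and Ben-Shimon and Krivelevich [5] studied expansion when the deletion probability is polynomially small. The bound of [2] applies to all weighted graphs, but on a $d$-regular graph it is positive only if $1-p=O(a(G)^2/d^2)$. Chen, Khanna and Li [8] and Assadi, Kapralov and Yu [1] proved vertex-sampling results for expanders of large degree. Their arguments are spectral, so they incur the loss described above.

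Censor-Hillel et al. [7] showed that a $k$-vertex-connected graph remains $\Omega(p^2k)$-connected when $p^2k\gg\log n$. The closest result we know is due to Christoph, Hunter and Sudakov [9, Theorem 1.5]. If all degrees are $(1+o(1))d$, the vertex expansion is at least $\lambda$ with $\lambda\le1$, and $p^2\lambda d\gg\log n$, then $G_p$ has vertex expansion $\Omega(p\lambda)$ with high probability. Their theorem concerns vertex expansion and ours edge expansion, so neither contains the other. For edge expansion we need no regularity, our condition is linear in $p$ for small $p$, and we obtain the exact leading constant.

Sampling theorems for cut optimization usually have additive errors. Bei and Wu [4] recently found the optimal additive bound for multilinear objectives. For cuts of a $d$-regular graph and $p\le\frac12$ it is of order $p^{3/2}n\sqrt d$. This exceeds the scale $p^2h|T|$ for small sets $T$, and for all sets unless $ph^2\gtrsim d$. Janson et al. [13] showed that the conductance of a graph of linear minimum degree can be estimated additively from a sample of bounded size. Corollary 3 is a quantitative, multiplicative counterpart that also covers sparse graphs. For geometric graphs, convergence of Cheeger constants is proved in [10, 20].

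Our proof borrows several ideas. Extending a cut greedily along a random sequence of vertices, and splitting a sample to gain independence, come from [11, 17]. Refuting a bad event by adding random vertices is in the spirit of [9]. Lemma 5 uses the normalization of [21], follows [3] in comparing a nonlinear cut process with a matrix Gaussian series, and contains a chaining step modelled on Maurer's chain rule [18]. Symmetrization with a negative offset appears in [16].

### 1.2 Future directions

We have not determined the best constant $c$, or the best dependence on $\varepsilon$ as $p\to1$. It would also be useful to treat the whole isoperimetric profile, which gives finer mixing bounds than the Cheeger constant does.

## 2 Problem Setup

Let $\delta_i\sim\mathrm{Bernoulli}(p_i)$ be independent survival indicators, with $0<p_i<1$. Give each vertex a mass $\mu_i>0$. For $\mathbf z\in[0,\infty)^V$ and $T\subseteq V$, put
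$$\mathrm{cut}_{\mathbf z}(T)=\sum_{i\in T,\,j\notin T}z_iz_jw_{ij},\qquad \mathrm{vol}_{\mathbf z}(T)=\sum_{i\in T}z_i\mu_i,$$
and define
$$h_{\mathbf z}=\min_T\frac{\mathrm{cut}_{\mathbf z}(T)}{\min\{\mathrm{vol}_{\mathbf z}(T),\mathrm{vol}_{\mathbf z}(V\setminus T)\}}.$$
The minimum is over sets with a positive denominator, and is $+\infty$ if there are none. Thus $h_{\boldsymbol\delta}$ is the Cheeger constant of the surviving graph with masses $\mu_i$. We compare it with the deterministic quantity $h_{\mathbf p}$, in which each cut and each volume is replaced by its expectation. The relevant parameters are
$$N=\sum_ip_i,\qquad H=h_{\mathbf p}\min_i\mu_i,\qquad \beta=\min_i\frac1{p_i}\log\frac1{1-p_i}\ \ge1.$$

To interpolate between $\boldsymbol\delta$ and $\mathbf p$, let *copies* of each vertex $i$ arrive according to independent Poisson processes of rates $p_i$. Let $X_t$ be the set of copies present at time $t$. Copies inherit masses and edge weights from their originals, so two copies of the same vertex are not adjacent. For $T\subseteq X_t$, write $\mu(T)$ for its total mass and $\mathrm{cut}(T)=w(T,X_t\setminus T)$.

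As $t\to\infty$, the numbers of copies divided by $t$ converge to $\mathbf p$. At time $\beta$, the number $\nu_i$ of copies of $i$ satisfies $\mathbb P(\nu_i>0)=1-e^{-\beta p_i}\le p_i$. We can therefore couple $\nu_i$ and $\delta_i$, independently over $i$, so that $\nu_i=0$ whenever $\delta_i=0$. The first two Poisson moments then give
$$\mathbb E[\nu_i/\beta\mid\boldsymbol\delta]=\delta_i,\qquad \mathrm{Var}(\nu_i/\beta\mid\boldsymbol\delta)=\delta_i(\beta^{-1}+p_i-1)\le\delta_i.\tag{1}$$

By (1), a sparse cut of the surviving graph lifts to a cut of $X_\beta$ that is sparse on average. We will place each later copy on the cheaper side and show that the cut stays sparse as $t\to\infty$, where the definition of $h_{\mathbf p}$ rules it out.

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

## 3 Main Result

**Theorem 1.** *There are absolute constants $c,C>0$ such that, in the setting of Section 2, for every $\varepsilon\in(0,1)$ with $\varepsilon^2H\ge C$,*
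$$\mathbb P\big(h_{\boldsymbol\delta}<(1-\varepsilon)h_{\mathbf p}\big)\le N\exp(-c\beta\varepsilon^2H).$$

The prefactor is the expected number of survivors. The factor $\beta$ strengthens the bound when deletions are rare, much as the Kearns–Saul parameter does in [2]. In the rest of this section all $p_i$ equal $p$.

**Corollary 2.** *There is an absolute constant $c>0$ such that, for every $G$ with weights in $[0,1]$ and all $p,\varepsilon\in(0,1)$,*
$$\mathbb P\big(h(G_p)<(1-\varepsilon)\,p\,h(G)\big)\le n(1-p)^{c\varepsilon^2h(G)}.$$

*Proof.* Take $\mu_i=1$ and write $h=h(G)$. Then $h_{\mathbf p}=H=ph$ and $\beta H=h\log\frac1{1-p}$, so Theorem 1 gives the claim if $\varepsilon^2ph\ge C$.

Suppose $\varepsilon^2ph<C$, and decrease $c$ so that $c\le1/(4C)$. If $p\ge\frac12$, the right-hand side is at least $n(1-p)$, which bounds the probability that any vertex is deleted. If $p<\frac12$, it is at least $ne^{-2cC}\ge1$. ∎

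For example, an $(n,d,\lambda)$-graph has $h\ge(d-\lambda)/2$. With probability at least $1-1/n$, it therefore keeps a Cheeger constant of at least $p(d-\lambda)/4$ whenever $p\ge1-n^{-C/(d-\lambda)}$. The corresponding exponent for connectivity in [2] is of order $d^3/(d-\lambda)^4$.

Let $d_i=w(i,V)$ and $d_{\min}=\min_id_i$. The *conductance* $\Phi(G)$ is the Cheeger constant with the degrees as masses. In $\Phi(G_p)$ the masses are the degrees in $G_p$.

**Corollary 3.** *There are absolute constants $c,C>0$ such that the following holds. Let $G$ have weights in $[0,1]$ and conductance $\Phi$, and let $\varepsilon\in(0,1)$ satisfy $\varepsilon^2p\Phi d_{\min}\ge C$. Then, with probability at least $1-pn\exp(-c\varepsilon^2p\Phi d_{\min})$,*
$$(1-\varepsilon)\Phi\le\Phi(G_p)\le(1+\varepsilon)\Phi.$$
*If $G$ is regular, then $|h(G_p)-p\,h(G)|\le\varepsilon p\,h(G)$ with the same probability bound.*

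*Proof.* Take $\mu_i=pd_i$ and $\eta=\varepsilon/10$. Then $h_{\mathbf p}=\Phi\le1$ and $H=p\Phi d_{\min}\le N$. By Chernoff's inequality, except with probability $2Ne^{-\eta^2H/3}$, every surviving vertex $i$ has degree $(1\pm\eta)\mu_i$ in $G_p$. If $G$ is $d$-regular, then also $h(G_p)=pd\,h_{\boldsymbol\delta}$ and $h(G)=d\Phi$. For both claims it therefore suffices to show
$$(1-\eta)\Phi\le h_{\boldsymbol\delta}\le\frac{(1+\eta)^2}{1-\eta}\,\Phi.\tag{2}$$
Theorem 1 gives the lower bound.

For the upper bound, write $d(A)=\sum_{i\in A}d_i$. We may assume $d_{\min}\ge16$, so that $\sum_id_i^2\le n\,d(V)\le d(V)^2/16$. A uniformly random cut has expected weight $d(V)/4$. The expected volume of its smaller side is at least
$$\tfrac12d(V)-\tfrac12\Big(\sum_id_i^2\Big)^{1/2}\ge\tfrac38d(V).$$
Hence $\Phi\le\frac23$.

Let $T$ attain $\Phi$, with $d(T)\le d(V)/2$. For $i\in T$, comparison with $T\setminus\{i\}$ gives $d_i-2w(i,T)\le\Phi d_i$, and so $d_i\le6|T|$. Also $p\,w(T,V\setminus T)\ge H|T|$. It follows that each of the sums
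$$\sum_{i\in T}\delta_i,\qquad\sum_{i\in T}\delta_i\,w(i,V\setminus T),\qquad\sum_{i\in T}\delta_id_i,\qquad\sum_{i\notin T}\delta_id_i$$
has mean at least $H/6$ times its largest coefficient. All four are within a factor $1\pm\eta$ of their means, except with probability $8e^{-\eta^2H/18}$.

Condition on values of $(\delta_i)_{i\in T}$ for which the first two estimates hold. Then $\mathrm{cut}_{\boldsymbol\delta}(T)$ is a sum of independent terms in $[0,2p|T|]$, with mean at most $(1+\eta)p^2w(T,V\setminus T)$. It exceeds $(1+\eta)^2p^2w(T,V\setminus T)$ with probability at most $e^{-\eta^2H/6}$. This proves (2). The constant factors in the total failure probability are absorbed using $\varepsilon^2H\ge C$. ∎

The regular case shows that the factor $p$ in Corollary 2 is exact. The next example addresses the exponent.

**Proposition 4.** *For integers $k\ge6$ and $D\ge2$ there is an unweighted graph with $n=k(D+1)$ and $h(G)=D$ such that, for all $x\ge0$,*
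$$\mathbb P\big(h(G_p)>x\big)\le\exp\big(-kp\,\mathbb P(\mathrm{Bin}(D,p)\le x)\big)+\mathbb P(\mathrm{Bin}(n,p)\le1).$$

*Proof.* Split a clique on $kD$ vertices into $k$ groups of size $D$, and join one new vertex to all of each group. Consider a set of at most $n/2$ vertices, with $a$ clique vertices and $b$ new vertices. Its cut is at least $a(kD-a)+bD-a\ge D(a+b)$. A single new vertex attains equality, so $h(G)=D$.

The $k$ events that a given new vertex survives and has degree at most $x$ are independent. Any one of them forces $h(G_p)\le x$, provided at least two vertices survive. ∎

Let $n\to\infty$ in this example with $kp\ge\sqrt n$. Taking $x=0$ shows that $G_p$ is disconnected with high probability if $h\log\frac1{1-p}\le\frac13\log n$. So the threshold in Corollary 2 has the right order.

For $p,\varepsilon\le\frac12$ with $\varepsilon^2pD\ge3$, one has $\mathbb P(\mathrm{Bin}(D,p)\le(1-\varepsilon)pD)\ge e^{-9\varepsilon^2pD}$ [15]. In this range, $h(G_p)\le(1-\varepsilon)ph$ with high probability whenever $3\le\varepsilon^2ph\le\frac1{20}\log n$. So the factor $\varepsilon^2$ is also needed.

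## 4 Proof of Theorem 1

The proof uses one estimate from Appendix A, Proposition 7.

**Normalization.** Put $\eta=\varepsilon/60$. By taking $C$ large we may assume $\eta^2H\ge1$. Rescale the masses so that $h_{\mathbf p}=1$, which leaves $H$ unchanged. Let $M=\mathrm{vol}_{\mathbf p}(V)$ and $\bar d_i=\sum_jp_jw_{ij}$.

The set $\{i\}$ gives $p_i\bar d_i\ge\min\{p_i\mu_i,\sum_{j\ne i}p_j\mu_j\}$. The second entry of this minimum exceeds $p_i\bar d_i$, because $\mu_j\ge H>1$. Hence
$$H\le\mu_i\le\bar d_i\le N\le M/H\le\eta^2M.\tag{3}$$

**The potential.** We smooth the function $\min\{s,M-s\}$ near its peak by setting
$$g(s)=\begin{cases}\min\{s,M-s\},&|s-M/2|\ge\eta M,\\[4pt] \dfrac{(1-\eta)M}2-\dfrac{(s-M/2)^2}{2\eta M},&\text{otherwise.}\end{cases}$$
Then $|g'|\le1$ and $g'$ is $(\eta M)^{-1}$-Lipschitz. For $s\ge0$ and $x\in\mathbb R$,
$$0\le\min\{s,M-s\}-g(s)\le2\eta s,\qquad g(s+x)\ge g(s)+g'(s)x-\frac{x^2}{2\eta M}.\tag{4}$$
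Suppose $Y=\sum_i\mu_iY_i$, where the $Y_i\ge0$ are independent and $\mathrm{Var}\,Y_i\le\mathbb EY_i$. Then $\mathrm{Var}\,Y\le\eta^2M\,\mathbb EY$ by (3), so (4) gives
$$\mathbb Eg(Y)\ge g(\mathbb EY)-\eta\,\mathbb EY.\tag{5}$$

For $t\ge\beta$, let $\eta_t=\eta(\beta/t)^{1/4}$ and $\tau_t=\eta+52\eta_t$. For a set $X$ of copies and $T\subseteq X$, define
$$F_t(X,T)=g\Big(\frac{\mu(T)}t\Big)-\tau_t\frac{\mu(T)}t-\frac{w(T,X\setminus T)}{t^2},\qquad\Gamma_t=\max_{T\subseteq X_t}F_t(X_t,T).$$
The empty set and the bound $g\le M/2$ show that $0\le\Gamma_t\le M/2$. Our aim is to prove that $\mathbb E\Gamma_\beta$ is small.

**Step 1: $\mathbb E\Gamma_t\to0$ as $t\to\infty$.** Describe $T\subseteq X_t$ by the fraction $x_i$ of the copies of each vertex $i$ that it contains. By the law of large numbers, almost surely
$$\limsup_{t\to\infty}\Gamma_t\le\max_{\mathbf x\in[0,1]^V}\Big\{g(s)-\eta s-\sum_{i,j}p_ip_jw_{ij}x_i(1-x_j)\Big\},\qquad s=\sum_ip_i\mu_ix_i.$$
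Fix $\mathbf x$, and let $A\subseteq V$ contain each $i$ independently with probability $x_i$. The double sum equals $\mathbb E\,\mathrm{cut}_{\mathbf p}(A)$. Since $h_{\mathbf p}=1$, it is at least $\mathbb Eg(\mathrm{vol}_{\mathbf p}(A))$, which is at least $g(s)-\eta s$ by (5). So the maximum is at most $0$, and bounded convergence gives the claim.

**Step 2: $\mathbb E\Gamma_t$ is almost nondecreasing.** For $i\in V$, $T\subseteq X_t$ and $\theta\in[-2,1]$, define the *insertion cost*
$$\phi_i(T,\theta)=\min\{w(i,T),\ w(i,X_t\setminus T)-\theta t\mu_i\}.$$
For $\rho\in(0,1]$, put
$$R_{t,\rho}=\max_{T,\theta}\Big[t\sum_ip_i\phi_i(T,\theta)-2\,\mathrm{cut}(T)+\theta t\mu(T)-6\rho\big(\mathrm{cut}(T)+t\mu(T)\big)\Big]_+.\tag{6}$$
Proposition 7 states that
$$\mathbb ER_{t,\rho}\le C\rho^{-2}(tN)^3e^{-c\rho^2tH}.\tag{7}$$
Informally, for all cuts at once, a new copy costs on average little more than the copies already present.

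Condition on $X=X_t$, let $T$ attain $\Gamma_t$, and set $s=\mu(T)/t$. Since $F_t(X,T)\ge0$ and $g(s)\le s$, we have
$$\mathrm{cut}(T)\le t\mu(T).\tag{8}$$
Let $\theta=g'(s)-\tau_t-\eta_t$, which lies in $[-2,1]$.

Suppose a new copy of $i$ is added, giving the set $X+i$. Placing it outside $T$ changes $F_t$ by $-w(i,T)/t^2$. By (3), $(\mu_i/t)^2/(2\eta M)\le\eta_t\mu_i/t$. So by (4), placing it inside $T$ changes $F_t$ by at least $\theta\mu_i/t-w(i,X\setminus T)/t^2$. The better of these two extensions, $T_i$, therefore satisfies
$$F_t(X+i,T_i)-F_t(X,T)\ge-\phi_i(T,\theta)/t^2.$$
Since $-t\tau_t'=13\eta_t$, differentiation gives
$$t^3\,\partial_tF_t(X,T)=2\,\mathrm{cut}(T)-\theta t\mu(T)+12\eta_t\,t\mu(T).$$
Combining the last two displays with (6) and (8), we obtain
$$\partial_tF_t(X,T)+\sum_ip_i\big(F_t(X+i,T_i)-F_t(X,T)\big)\ge-t^{-3}R_{t,\eta_t}.\tag{9}$$

Now take a short time step $u>0$. Because $\Gamma_{t+u}\ge0$, we may discard the event that two or more copies arrive. This gives
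$$\mathbb E[\Gamma_{t+u}\mid X_t]\ge e^{-Nu}\Big(F_{t+u}(X,T)+u\sum_ip_iF_{t+u}(X+i,T_i)\Big).$$
Since $g'$ is Lipschitz, (9) shows that the right-hand side is at least
$$\Gamma_t-ut^{-3}R_{t,\eta_t}-O\big(u^2(1+|X|)^2\big).$$
The implied constant may depend on the graph and the parameters, but is uniform for $t$ in a bounded interval.

Take expectations, use (7), and sum over a partition of $[\beta,t_1]$ whose mesh tends to $0$. Then let $t_1\to\infty$ and apply Step 1. With $\Lambda=\beta\eta^2H$ and the substitution $t=\beta x$, we get
$$\mathbb E\Gamma_\beta\le CN^3\eta^{-2}\beta\int_1^\infty\sqrt x\,e^{-c\Lambda\sqrt x}\,dx\le CN^4e^{-c\Lambda/2}.\tag{10}$$
The last inequality uses $\eta^{-2}\le H\le N$ and $1\le\beta\le\Lambda$.

**Step 3: return to site percolation.** Use the coupling (1). By Jensen's inequality, the moment generating function of $\mathrm{vol}_{\boldsymbol\delta}(V)$ is at most that of $\sum_i\nu_i\mu_i/\beta$. This weighted sum of Poisson variables has mean $M$ and coefficients at most $M/(\beta H)$. Chernoff's bound therefore gives
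$$\mathbb P\big(\mathrm{vol}_{\boldsymbol\delta}(V)>(1+\eta)M\big)\le e^{-\Lambda/3}.\tag{11}$$

Let $\mathcal B$ be the event that $h_{\boldsymbol\delta}<1-\varepsilon$ and $\mathrm{vol}_{\boldsymbol\delta}(V)\le(1+\eta)M$. On $\mathcal B$, choose $A\subseteq V$ as a function of $\boldsymbol\delta$ so that $v=\mathrm{vol}_{\boldsymbol\delta}(A)$ satisfies
$$H\le v\le\tfrac12(1+\eta)M,\qquad\mathrm{cut}_{\boldsymbol\delta}(A)<(1-\varepsilon)v.$$
Then $M-v\ge(1-2\eta)v$, so $g(v)\ge(1-4\eta)v$ by (4).

Evaluate $F_\beta$ at the set of all copies of vertices of $A$. Given $\boldsymbol\delta$, the $\nu_i$ are independent, so (1) and (5) yield
$$\mathbb E[\Gamma_\beta\mid\boldsymbol\delta]\ge g(v)-\eta v-53\eta v-\mathrm{cut}_{\boldsymbol\delta}(A)\ge(\varepsilon-58\eta)v\ge2\eta H\ge1$$
on $\mathcal B$. Hence $\mathbb P(\mathcal B)\le\mathbb E\Gamma_\beta$.

We have $N\ge H$, and $H$ exceeds a large absolute constant. Thus (10) and (11) give $\mathbb P(h_{\boldsymbol\delta}<1-\varepsilon)\le N^5e^{-c\Lambda}$. A probability is at most its own fifth root, and the theorem follows. ∎

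## Appendix A: Auxiliary tools and technical lemmas

Let $\boldsymbol\xi$ be a standard Gaussian vector. The *width* of a finite set $\mathcal Q$ of vectors is $\mathbb E\max_{\mathbf q\in\mathcal Q}\langle\boldsymbol\xi,\mathbf q\rangle$. We use the following standard results.

* **Gaussian concentration** [6]. If $f$ is $L$-Lipschitz, then $\mathbb P(f(\boldsymbol\xi)>\mathbb Ef(\boldsymbol\xi)+x)\le e^{-x^2/(2L^2)}$ for $x\ge0$.
* **Maximal inequality** [6]. The width of $\mathcal Q$ is at most $\sqrt{2\log|\mathcal Q|}\,\max_{\mathbf q\in\mathcal Q}\|\mathbf q\|_2$.
* **Sudakov–Fernique inequality** [6]. If finite centered Gaussian processes satisfy $\mathbb E(Y_a-Y_b)^2\le\mathbb E(Y'_a-Y'_b)^2$ for all $a,b$, then $\mathbb E\max_aY_a\le\mathbb E\max_aY'_a$.
* **Matrix Gaussian series** [23, Theorem 4.1.1]. Symmetric $m\times m$ matrices $\mathbf A_u$ satisfy $\mathbb E\|\sum_u\xi_u\mathbf A_u\|\le(2\|\sum_u\mathbf A_u^2\|\log2m)^{1/2}$.
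* **Majorizing measure theorem** [22, Theorem 2.4.1]. There are subsets $\mathcal Q_j\subseteq\mathcal Q$ with $|\mathcal Q_j|\le2^{2^j}$ such that, for every $\mathbf q\in\mathcal Q$, the sum $\sum_{j\ge0}2^{j/2}\,\mathrm{dist}(\mathbf q,\mathcal Q_j)$ is at most $C$ times the width of $\mathcal Q$. Distances are Euclidean.

The next two lemmas share the following setting. Let $J$ be a set of $m\ge1$ points. For each $u$ in a finite index set we are given:

* a vector $\mathbf a_u\in[0,1]^J$, with coordinate sum $D_u$;
* a number $b_u\in[0,D_u]$;
* a $1$-Lipschitz function $f_u:[0,D_u]\to\mathbb R$ with $f_u(0)=0$ and $|f_u(D_u)|\le b_u$.

Indices with $D_u=0$ contribute nothing and are ignored. For $U\subseteq J$, let $a_u(U)=\sum_{v\in U}a_{uv}$ and $y_u=a_u(U)/D_u$. Define
$$\ell_u=b_uy_u,\qquad q_u=D_uy_u(1-y_u),\qquad e_u=\ell_u+q_u,\qquad\mathcal E(U)=\sum_ue_u.$$

**Lemma 5.** *For an integer $1\le k\le m$ and a real $L>0$, let $\mathcal U=\{U\subseteq J:|U|\le k,\ \mathcal E(U)\le Lk\}$. Then*
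$$\mathbb E\max_{U\in\mathcal U}\sum_u\xi_uf_u(a_u(U))\le Ck\sqrt{L\log2m}.$$
*Moreover, $\sum_uf_u(a_u(U))^2\le4Lk^2$ for every $U\in\mathcal U$.*

*Proof.* Put $\omega=k\sqrt{L\log2m}$ and $s_u=q_uy_u$.

*Reduction to three polynomials.* Fix $u$ and drop it from the notation. The function $\hat f(y)=f(Dy)-f(D)y$ is $2D$-Lipschitz and vanishes at $0$ and $1$, so $|\hat f(y)|\le4q$. Hence $|f(Dy)|\le4e$. Since also $|f(a(U))|\le|U|$, the second assertion follows.

Take two arguments $y,y'$, ordered so that $q\ge q'$, and let $\gamma=|q-q'|+|s-s'|$. The identity $s-s'=q(y-y')+y'(q-q')$ gives $q|y-y'|\le\gamma$. We claim that $|\hat f(y)-\hat f(y')|\le16\gamma$. Because $q\ge q'$, the following three cases are exhaustive.

* If $y\in[\frac14,\frac34]$, then $q\ge3D/16$, so $2D|y-y'|\le11\gamma$.
* If $y$ and $y'$ lie outside this interval on the same side, then $|q-q'|\ge D|y-y'|/2$, so $2D|y-y'|\le4\gamma$.
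* If they lie outside it on opposite sides, then $q\le2\gamma$, so $|\hat f(y)|+|\hat f(y')|\le8q\le16\gamma$.

Consequently,
$$|f(Dy)-f(Dy')|\le|\ell-\ell'|+16|q-q'|+16|s-s'|.$$
Apply the Sudakov–Fernique inequality, using three independent Gaussian vectors for the three terms. It remains to show that each of the families $(\ell_u)_u$, $(q_u)_u$ and $(s_u)_u$, indexed by $U\in\mathcal U$, has width at most $C\omega$.

*The linear family.* We have $\sum_u\xi_u\ell_u=\sum_{v\in U}Y_v$, where $Y_v=\sum_u\xi_ub_ua_{uv}/D_u$. The variance of $Y_v$ is at most $\alpha_v=\sum_ub_ua_{uv}/D_u$, and $\sum_{v\in U}\alpha_v\le Lk$. By Cauchy–Schwarz,
$$\sum_{v\in U}Y_v\le k\sqrt L\,\max_{v:\,\alpha_v>0}\frac{|Y_v|}{\sqrt{\alpha_v}}.$$
So the width is at most $\sqrt2\,\omega$.

*The quadratic family.* Let $\mathbf x$ be the indicator vector of $U$. Then $q_u=\mathbf x^{\mathsf T}\mathbf Q_u\mathbf x$, where $\mathbf Q_u=\mathrm{diag}(\mathbf a_u)-\mathbf a_u\mathbf a_u^{\mathsf T}/D_u$ satisfies $0\preceq\mathbf Q_u\preceq\mathbf I$.

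Put $\mathbf B=L\mathbf I+\sum_u\mathbf Q_u$ and $\mathbf A_u=\mathbf B^{-1/2}\mathbf Q_u\mathbf B^{-1/2}$. Then $0\preceq\mathbf A_u\preceq\mathbf I/L$ and $\sum_u\mathbf A_u\preceq\mathbf I$, so $\|\sum_u\mathbf A_u^2\|\le1/L$. Since $\mathbf x^{\mathsf T}\mathbf B\mathbf x\le2Lk$, the width is at most
$$2Lk\,\mathbb E\Big\|\sum_u\xi_u\mathbf A_u\Big\|\le2\sqrt2\,\omega.$$

*The cubic family.* Apply the majorizing measure theorem to the quadratic family $\mathcal Q$. For $\mathbf q=\mathbf q(U)$, let $\pi_j\mathbf q$ be a nearest point of $\mathcal Q_j$, at distance $\Delta_j$. Then $\sum_j2^{j/2}\Delta_j\le C\omega$.

Let $\Pi_j$ be the projection onto the coordinates with $D_u\ge k2^{-j}$, and let $j_*=\lceil\log_2(k\log_22m)\rceil$. Note that $j_*+1\le C\log2m$. Decompose
$$\mathbf q=\sum_{j=0}^{j_*}\mathbf r_j+\mathbf r',\qquad\mathbf r_j=\Pi_j\pi_j\mathbf q-\Pi_{j-1}\pi_{j-1}\mathbf q,\qquad\mathbf r'=\mathbf q-\Pi_{j_*}\pi_{j_*}\mathbf q,$$
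where all terms with index $-1$ are zero.

Since $0\le q_u\le\min\{D_u,k\}$, the entries of $(\Pi_j-\Pi_{j-1})\mathbf q$ are at most $k2^{1-j}$. Therefore
$$2^{j/2}\|\mathbf r_j\|_2\le2^{j/2}(\Delta_j+\Delta_{j-1})+\big(2k\|(\Pi_j-\Pi_{j-1})\mathbf q\|_1\big)^{1/2}.$$
Sum over $j$, using Cauchy–Schwarz and $\|\mathbf q\|_1\le Lk$. This gives
$$\sum_{j=0}^{j_*}2^{j/2}\|\mathbf r_j\|_2\le C\omega+k\sqrt{2L(j_*+1)}\le C\omega.\tag{12}$$

For a fixed vector $\mathbf r$, let
$$S(\mathbf r)=\max_{|U|\le k}\Big|\sum_u\xi_ur_uy_u(U)\Big|.$$
This is a $\|\mathbf r\|_2$-Lipschitz function of $\boldsymbol\xi$. If $\mathbf r=\Pi_j\mathbf r$, then
$$\mathbb ES(\mathbf r)\le\sqrt k\;\mathbb E\Big\|\sum_u\xi_ur_u\frac{\mathbf a_u}{D_u}\Big\|_2\le\Big(k\sum_u\frac{r_u^2}{D_u}\Big)^{1/2}\le2^{j/2}\|\mathbf r\|_2.$$
We have $\mathbf r_j=\Pi_j\mathbf r_j$, and $\mathbf r_j$ takes at most $2^{2^{j+1}}$ values as $U$ varies. Let $\Xi$ be the maximum of $S(\mathbf r_j)/(2^{j/2}\|\mathbf r_j\|_2)$ over all $j$ and all these values, with $0/0=0$. Gaussian concentration gives
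$$\mathbb P(\Xi>1+x)\le\sum_{j\ge0}2^{2^{j+1}}e^{-2^{j-1}x^2},$$
so $\mathbb E\,\Xi\le C$. By (12), the vectors $\mathbf r_j$ contribute at most $C\omega$ to the expected maximum of $\sum_u\xi_uq_uy_u$.

Finally, the entries of $\mathbf q-\Pi_{j_*}\mathbf q$ are at most $1$, so $\|\mathbf r'\|_2\le C\omega2^{-j_*/2}+\sqrt{Lk}$. Since $|\mathcal U|\le(2m)^k$, the maximal inequality bounds the contribution of $\mathbf r'$ by
$$\sqrt{2k\log2m}\,\big(C\omega2^{-j_*/2}+\sqrt{Lk}\big)\le C\omega.\qquad∎$$

**Lemma 6.** *Let $\sigma_u$ be independent uniform signs. For $\rho\in(0,1]$ and $K>0$,*
$$\mathbb E\max_{U\subseteq J}\Big\{\sum_u\sigma_uf_u(a_u(U))-\rho\,\mathcal E(U)-K|U|\Big\}\le C\rho^{-1}m^3e^{-c\rho K}.$$

*Proof.* By Jensen's inequality, replacing $\sigma_u$ with $\sqrt{\pi/2}\,\xi_u$ can only increase the expectation. After adjusting the constants, it suffices to treat $\xi_u$.

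For integers $1\le k\le m$ and $j\ge1$, let $Y_{k,j}$ be the maximum in Lemma 5 with $L=jK/\rho$. A nonempty set $U$ belongs to the class with $k=|U|$ and $j=1+\lfloor\rho\mathcal E(U)/(Kk)\rfloor$. Its penalty $\rho\mathcal E(U)+K|U|$ is at least $jKk$. Hence the maximum in the statement is at most $\sum_{k,j}(Y_{k,j}-jKk)_+$.

Suppose first that $\rho K\ge C_1\log2m$, for a large absolute constant $C_1$. By Lemma 5, $\mathbb EY_{k,j}\le jKk/2$, and the squared Lipschitz constant of $Y_{k,j}$ is at most $4jKk^2/\rho$. Integrating the Gaussian tail gives
$$\mathbb E(Y_{k,j}-jKk)_+\le8k\rho^{-1}e^{-j\rho K/32}.$$
The sum over $k$ and $j$ is at most $C\rho^{-1}m^2e^{-\rho K/32}$.

Otherwise, raise $K$ to $K_1=C_1\rho^{-1}\log2m$. This changes the maximum by at most $K_1m$, so the expectation is at most $C\rho^{-1}m^2$. In this case $2me^{-\rho K/C_1}\ge1$, and the claim follows again. ∎

We now prove the estimate used in Section 4. The copies in $X_t$ play two roles in (6): they carry the cut, and they form the sample with which a new copy is compared. A random split separates these roles.

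**Proposition 7.** *Suppose $1\le H\le\mu_i\le\bar d_i$ for all $i$. For $t\ge1$ and $\rho\in(0,1]$, the random variable (6) satisfies*
$$\mathbb ER_{t,\rho}\le C\rho^{-2}(tN)^3e^{-c\rho^2tH}.$$

*Proof.* Split $X_t$ into $I$ and $J$ by independent fair coins. Then $I$ and $J$ are independent, and each is distributed as $X_{t/2}$. Let $\mathbb E'$ denote expectation over the coins, given $X_t$. For a function $f$ on $V$, extended to copies, write
$$Pf=\frac t2\sum_ip_if_i,\qquad If=\sum_{u\in I}f_u.$$
Put $\kappa=2(1+\rho)$, $\lambda=\rho/4$, $K=\rho tH$ and $r=\lambda^{-1}e^{-\lambda K}$.

The grid $\Theta=\rho\mathbb Z\cap[-4,1-\rho]$ has at most $5/\rho$ points. For $\vartheta\in\Theta$ and $U\subseteq J$, define
$$\psi_i(U)=\min\{\kappa w(i,U),\ \kappa w(i,J\setminus U)-\vartheta t\mu_i\},\qquad f_i(U)=\psi_i(U)-\psi_i(\emptyset).$$

*Comparison with the half-sample.* Fix $T\subseteq X_t$ and $\theta\in[-2,1]$, and choose $\vartheta\in\Theta$ with $\theta-2\rho<\vartheta\le\theta-\rho$. For $x\in[0,1]$, the inequality $e^{-z}\le1-z+z^2/2$, valid for $z\ge0$, gives
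$$\tfrac12\big(e^{-\lambda\kappa x}-1\big)\le-\lambda x.\tag{13}$$
Hence $\mathbb E'e^{-\lambda\kappa w(i,A\cap J)}\le e^{-\lambda w(i,A)}$ for every $A\subseteq X_t$. Bounding the exponential of a minimum by the sum of the two exponentials, we get
$$\mathbb E'e^{-\lambda\psi_i(T\cap J)}\le e^{-\lambda\phi_i(T,\theta)}\big(1+e^{-\lambda K}\big).$$
Jensen's inequality then yields
$$\phi_i(T,\theta)\le\mathbb E'\psi_i(T\cap J)+r.\tag{14}$$

Next let $\zeta_i=\big((1-\rho)t\mu_i-\kappa w(i,J)\big)_+$, so that $\psi_i\le f_i\le\psi_i+\zeta_i$. The Poisson Laplace transform and (13) give $\mathbb Ee^{-\lambda\kappa w(i,J)}\le e^{-\lambda t\bar d_i}\le e^{-\lambda t\mu_i}$. Since $x_+\le e^{\lambda x}/\lambda$, it follows that
$$\mathbb E\zeta_i\le r.\tag{15}$$

*A uniform deviation bound.* Condition on $J$ and fix $\vartheta$. Use the setting of Lemma 6 with
$$\mathbf a_i=(w_{iv})_{v\in J},\qquad D_i=w(i,J),\qquad b_i=\min\{D_i,t\mu_i\}.$$
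As a function of $w(i,U)\in[0,D_i]$, $f_i$ is $4$-Lipschitz and vanishes at $0$. Its value at $D_i$ is
$$\min\{\kappa D_i,-x\}-\min\{0,\kappa D_i-x\},\qquad x=\vartheta t\mu_i.$$
This expression is $1$-Lipschitz in $x$ and vanishes at $x=0$. So its absolute value is at most $4t\mu_i$, and hence at most $4b_i$.

The function $e_i$ is $2$-Lipschitz, with endpoint values $0$ and $b_i$. Thus, with $\tilde f=f+\rho e$, the functions $\tilde f_i/6$ satisfy the hypotheses of Lemma 6. Define
$$Z_\vartheta=\max_{U\subseteq J}\big\{Pf-If-2\rho\,Ie-K|U|\big\}\ge0.$$
The expression in braces equals $(P-I)\tilde f-\rho(P+I)e-K|U|$. Let $I'$ be an independent copy of $I$. Jensen's inequality gives
$$\mathbb E[Z_\vartheta\mid J]\le\mathbb E\Big[\max_{U\subseteq J}\big\{(I'-I)\tilde f-\rho(I'+I)e-K|U|\big\}\,\Big|\,J\Big].$$
Given the superposition of $I$ and $I'$, its points are assigned to the two sets by independent fair coins. Lemma 6, with parameters $\rho/6$ and $K/6$, therefore bounds the right-hand side by $C\rho^{-1}|J|^3e^{-c\rho K}$. If $J$ is empty, then $Z_\vartheta=0$.

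Since $tN\ge1$, we have $\mathbb E|J|^3\le C(tN)^3$. So $Z=\sum_{\vartheta\in\Theta}Z_\vartheta$ satisfies
$$\mathbb EZ\le C\rho^{-2}(tN)^3e^{-c\rho^2tH}.\tag{16}$$

*Conclusion.* Take $T$, $\theta$ and $\vartheta$ as in (14), and evaluate all functions at $U=T\cap J$. Then
$$P\psi\le I\psi+2\rho\,Ie+K|U|+I\zeta+Z.\tag{17}$$
For $u\in I$, let $\chi_u$ be the weight from $u$ to the points of $J$ on the opposite side of the cut $T$. Choosing the entry of the minimum that corresponds to the side of $u$ gives
$$\psi_u\le\kappa\chi_u-\vartheta t\mu_u\mathbf 1_{u\in T}.$$
We also have $q_u\le\chi_u$. Further, $\ell_u\le\chi_u$ for $u\notin T$, and $\ell_u\le t\mu_u$ for $u\in T$. Hence
$$e_u\le2\chi_u+t\mu_u\mathbf 1_{u\in T}.$$
The averages over the coins satisfy
$$\mathbb E'\sum_{u\in I}\chi_u=\tfrac12\mathrm{cut}(T),\qquad\mathbb E'\mu(T\cap I)=\tfrac12\mu(T),\qquad K\,\mathbb E'|U|\le\tfrac12\rho t\mu(T).$$
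Apply $2\mathbb E'$ to (17), and use (14) and $\vartheta>\theta-2\rho$. We obtain
$$t\sum_ip_i\phi_i(T,\theta)\le(2+6\rho)\,\mathrm{cut}(T)-(\theta-5\rho)\,t\mu(T)+tNr+2\,\mathbb E'(I\zeta+Z).$$
The last two terms are nonnegative and do not depend on $T$ or $\theta$, so their sum bounds $R_{t,\rho}$. By (15) and the independence of $I$ and $J$, we have $\mathbb E\,I\zeta\le tNr/2$. Together with (16), this proves the proposition. ∎
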